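# Dimension bounds for fractional compression in sparse adaptive filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed adaptive filters replace an $r$-sparse regressor and an $s$-sparse parameter in $\mathbb R^m$ by short vectors with nearly the same inner product. No fixed length works for all $m$ and all values of the compression error $\delta$. We ask what happens if the compressed model may use a ratio of two inner products with a positive denominator, which still gives a regression equation that is linear in the unknown. We show that the dimension

$$\binom{r+s}{s}\Big(1+\frac{rs}{r+s}\Big)$$

then suffices for every $m$ and every $\delta>0$. It is exactly the minimum when $\delta<1/(2\sqrt{rs})$ and $m$ is sufficiently large. A second, explicit lower bound shows that arbitrarily accurate compression needs dimension at least $m/(4rs)$ whenever $m\le rs\binom{r+s}{s}^{1/2}$. For a constant parameter and bounded signals, we also give a consensus filter of the displayed dimension whose prediction errors eventually exceed the noise bound by as little as desired. All bounds count real coordinates, and the numerical range of our coordinates grows with $m$ and $1/\delta$.

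## 1. Introduction

In a distributed adaptive filter, each sensor updates an estimate from its own measurement and from the estimates of its neighbors. The stability of such filters is well understood, even for dependent and non-stationary signals (Sayed, 2014; Xie & Guo, 2018). Their cost is governed by the dimension of the vectors that the sensors store and exchange, so it is natural to exploit sparsity when the parameter is high-dimensional.

One approach adds a sparsity penalty to the update (Chen, Gu, & Hero, 2009), which leaves the dimension unchanged. Another uses compressive sensing to reduce the dimension of the model itself (Xu, de Lamare, & Poor, 2015). Xie and Guo (2020) analyzed the second approach for $s$-sparse parameters and $3s$-sparse regressors. They replace $\varphi^T\theta$ by $(M\varphi)^T(M\theta)$, where $M$ has the restricted isometry property (RIP), and run a consensus normalized least mean squares (NLMS) algorithm on the compressed data. The difference between the two inner products acts as an extra noise. It contributes a term to their error bound that does not vanish with the step size.

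No choice of $M$ removes this difference, and neither do nonlinear compression maps. Indeed, any embedding that preserves the inner products of the coordinate vectors to within $\delta$, where $1/(2\sqrt m)\le\delta<1/4$, needs dimension at least of order $\log m/(\delta^2\log(1/\delta))$ (Alon, 2009; see also Alon & Klartag, 2017).

Dimension-free representations are known when only a sign has to be preserved. Membership of a point in an $r$-element set can be decided by the sign of an inner product in dimension $2r+1$, and this is optimal (Alon, Frankl, & Rödl, 1985; Alon, Moran, & Yehudayoff, 2017). Bangachev, Bresler, Kogan, and Polyanskiy (2026) study the margins of such representations. Hatami, Hatami, Pires, Tao, and Zhao (2022) gave dimension-free bounds for predicates built from equality tests. Göös, Harms, Imbach, and Sokolov (2025) obtained dimension $2^{O(k)}$ for testing whether a Hamming distance equals $k$. These results concern Boolean outputs, whereas a regression model needs the value of a real inner product.

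In this paper we observe that a filter does not require the compressed output to be an inner product. A ratio of two inner products also leads to an equation that is linear in the compressed parameter. We call this a *fractional compression* and ask how small its dimension can be. Theorem 1 gives a construction whose dimension depends only on the two sparsities. Theorem 2 gives an explicit lower bound for all $m$ and $\delta$. Theorem 3 shows that not one coordinate of the construction can be saved when $\delta<1/(2\sqrt{rs})$ and $m$ is large. Theorem 4 applies the construction to a sensor network with a constant parameter and bounded signals.

Several of our tools have precedents. Widely separated weights are used by Hatami et al. (2022) and Göös et al. (2025). Rescaling a matrix before bounding its rank follows Forster (2002) and Barak, Dvir, Wigderson, and Yehudayoff (2011), and the use of complementary sets goes back to Bollobás (1965). Our homogeneous systems are the indiscernibles of Ehrenfeucht and Mostowski (1956). Their normal form is a relative of the rapidly growing subsequences of Bukh and Matoušek (2014) and Pór (2018).

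Section 2 formulates the problem, and Section 3 contains the results. Examples and concluding remarks follow in Sections 4 and 5. Four lemmas on homogeneous systems are proved in the Appendix.

## 2. Problem formulation

### 2.1. Data model

Consider $n$ sensors on an undirected graph, with symmetric weights $\omega_{i\ell}\ge0$ satisfying $\sum_\ell\omega_{i\ell}=1$. Two distinct sensors are neighbors when their weight is positive. The Laplacian $\mathcal L=I_n-(\omega_{i\ell})$ has its eigenvalues in $[0,2]$. At time $k$, sensor $i$ receives a regressor $\varphi_k^i$ and the observation

$$y_k^i=(\varphi_k^i)^T\theta+v_k^i,\qquad \varphi_k^i\in\Sigma_r,\quad\theta\in\Sigma_s.\tag{1}$$

Here $v_k^i$ is the noise, and $\Sigma_p$ is the set of vectors in $\mathbb R^m$ with at most $p$ nonzero entries. Throughout, $r,s\ge1$, $m\ge r+s$, $0<\delta<1$, and $\|\cdot\|$ is the Euclidean norm.

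### 2.2. Fractional compression

**Definition 1.** A *$\delta$-compression of dimension $d$* consists of maps $\zeta:\Sigma_s\to\mathbb R^d$ and $\chi,\psi:\Sigma_r\to\mathbb R^d$ such that $P=\chi(\varphi)^T\zeta(\theta)$ and $Q=\psi(\varphi)^T\zeta(\theta)$ satisfy

$$P>0,\qquad |Q/P-\varphi^T\theta|\le\delta\|\varphi\|\|\theta\|\tag{2}$$

for all $\varphi\in\Sigma_r$ and $\theta\in\Sigma_s$. The least such $d$ is denoted by $d(m,\delta)$.

No linearity or continuity of the maps is assumed. Writing $\chi_k^i=\chi(\varphi_k^i)$ and $\psi_k^i=\psi(\varphi_k^i)$, we can turn (1) into

$$(y_k^i\chi_k^i-\psi_k^i)^T\zeta(\theta)=\bar v_k^i\,(\chi_k^i)^T\zeta(\theta),\qquad|\bar v_k^i-v_k^i|\le\delta\|\varphi_k^i\|\|\theta\|.\tag{3}$$

Since the denominator is positive, a bound on $|\bar v_k^i|$ becomes a pair of linear inequalities for $\zeta(\theta)$.

Linear compression is the special case $\zeta=(1,M\theta)$, $\chi=(1,0)$, $\psi=(0,M\varphi)$. It satisfies (2) when the RIP constant of $M$ of order $r+s$ is at most $\delta$. Taking $M$ to be the identity or a Gaussian matrix (Foucart & Rauhut, 2013, Chapter 9) gives

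$$d(m,\delta)\le\min\{m+1,\ C(r+s)\delta^{-2}\log m\}\tag{4}$$

with an absolute constant $C$.

### 2.3. Notations and definitions

The letters $A=\{a_1<\dots<a_r\}$ and $B=\{b_1<\dots<b_s\}$ denote sets of rational numbers, and $\mathbf e_j$ is the $j$th coordinate vector. A *tie* is a pair $(i,j)$ with $a_i=b_j$.

**Definition 2.** The *type* of $(A,B)$ is the vector $\tau$ with entries

$$\tau_j=\#\{i:a_i<b_j\}+\tfrac12\#\{i:a_i=b_j\},\qquad j=1,\dots,s.$$

Let $\mathcal T_0$ and $\mathcal T_1$ be the sets of types with no tie and with exactly one tie, respectively.

The type determines the relative order of all the elements, because $\operatorname{sgn}(b_j-a_i)=\operatorname{sgn}(\tau_j-i+\frac12)$. Counting interleavings gives

$$N_0:=|\mathcal T_0|=\binom{r+s}{s},\qquad N_1:=|\mathcal T_1|=\frac{(r+s-1)!}{(r-1)!\,(s-1)!}=\frac{rs}{r+s}N_0.$$

The set $\mathcal T_0$ consists of the nondecreasing integer sequences in $[0,r]$. If $\xi\in\mathcal T_1$ has its half-integer entry in position $j$, we call $\xi^\pm=\xi\pm\frac12\mathbf e_j\in\mathcal T_0$ *neighbors in direction $j$*. The *wall* $(i,j)$ is the set of $\xi\in\mathcal T_1$ with $\xi_j=i-\frac12$. The walls partition $\mathcal T_1$.

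Any two types in $\mathcal T_0$ are joined by a *monotone path*, that is, a path of neighbors along which every entry is monotone. To obtain one, first raise the entries that must increase, from last to first. Then lower those that must decrease, from first to last.

The next two definitions are needed only for Theorem 3. In an ordered field $K$, write $x\ll y$ if $N|x|<|y|$ for all positive integers $N$. For nonzero $x,y$, write $x\asymp y$ if neither $x\ll y$ nor $y\ll x$.

**Definition 3.** Let $J$ be a nonempty open interval of $\mathbb Q$. A *system* on $J$ is a finite list of $K$-valued functions, each depending on a set $A\subset J$ or on a set $B\subset J$. It is *homogeneous* if the sign of every integer polynomial in finitely many values of these functions depends only on the relative order of the elements of the sets involved.

In a homogeneous system, the relations $<$, $\ll$ and $\asymp$ between rational expressions also depend only on this order. We write $B<B'$ for $\max B<\min B'$.

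**Definition 4.** A *normal form* of a function $F(A,B)$ is an expansion $F=\sum_{l=1}^qT_l$ into *terms* $T_l=c_l(A)f_l(B)$, where all $c_l,f_l$ belong to one homogeneous system, $f_l>0$, and

$$(f_{l+1}/f_l)(B)\ll(f_{l+1}/f_l)(B')\quad\text{whenever }B<B',\ 1\le l<q.\tag{5}$$

### 2.4. The compression and filtering algorithms

**Algorithm 1 (Compression).** Let $\lambda=(N_0+2N_1)/\delta$. By a fixed rule, enlarge the supports of $\varphi$ and $\theta$ to sets $A,B\subset\{1,\dots,m\}$ of sizes $r$ and $s$. For $\tau\in\mathcal T_0\cup\mathcal T_1$, put

$$x_{ij}^\tau=\operatorname{sgn}(\tau_j-i+\tfrac12),\qquad u_\tau=\lambda^{-\sum_{i,j}x_{ij}^\tau a_i},\qquad w_\tau=\lambda^{\sum_{i,j}x_{ij}^\tau b_j}.$$

The compressed vectors have one coordinate for each such $\tau$:

$$(\chi_\tau,\psi_\tau,\zeta_\tau)=\begin{cases}(u_\tau,\ 0,\ w_\tau),&\tau\in\mathcal T_0,\\ (0,\ 2\varphi_{a_i}u_\tau,\ \theta_{b_j}w_\tau),&\tau\text{ in the wall }(i,j).\end{cases}$$

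The filter combines the consensus NLMS recursion with the relaxation method for linear inequalities (Motzkin & Schoenberg, 1954).

**Algorithm 2 (Consensus filter).** Fix a tolerance $\kappa>0$, step sizes $\mu,\nu>0$, and arbitrary initial vectors $\hat\zeta_0^i\in\mathbb R^{N_0+N_1}$. At time $k$, sensor $i$ forms the two vectors

$$g_k^{i,\pm}=\kappa\chi_k^i\pm(y_k^i\chi_k^i-\psi_k^i).$$

It takes as $g_k^i$ one having the smaller inner product with $\hat\zeta_k^i$, sets $e_k^i=\max\{0,1-(g_k^i)^T\hat\zeta_k^i\}$, and updates

$$\hat\zeta_{k+1}^i=\hat\zeta_k^i+\mu\Big\{\frac{g_k^i\,e_k^i}{1+\|g_k^i\|^2}-\nu\sum_\ell\omega_{i\ell}(\hat\zeta_k^i-\hat\zeta_k^\ell)\Big\}.\tag{6}$$

Its prediction for a regressor $\varphi$ is $\hat y_k^i(\varphi)=\psi(\varphi)^T\hat\zeta_k^i/\chi(\varphi)^T\hat\zeta_k^i$ if the denominator is positive, and zero otherwise.

## 3. The main results

We begin with the upper bound.

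**Theorem 1.** *For every $m\ge r+s$ and $\delta\in(0,1)$, Algorithm 1 is a $\delta$-compression with $P\ge1$. Hence $d(m,\delta)\le N_0+N_1$.*

**Proof.** Suppose that $(A,B)$ has $t$ ties, and let $L=\sum_{i,j}|b_j-a_i|$. We have

$$u_\tau w_\tau=\lambda^{\sum_{i,j}x_{ij}^\tau(b_j-a_i)}.$$

This equals $\lambda^L$ if $x_{ij}^\tau=\operatorname{sgn}(b_j-a_i)$ whenever $a_i\ne b_j$. Otherwise it is at most $\lambda^{L-1}$, since the indices are integers.

The types satisfying this sign condition are obtained from the type of $(A,B)$ by changing each half-integer entry by $0$ or $\pm\frac12$. Every such choice is a type, as a small perturbation of $B$ shows. Among them, $2^t$ lie in $\mathcal T_0$, and $2^{t-1}$ lie in the wall of each tie. No other wall contains any. Since $\varphi^T\theta$ is the sum of $\varphi_{a_i}\theta_{b_j}$ over the ties,

$$P=\lambda^L(2^t+\eta_0),\qquad Q=\lambda^L(2^t\varphi^T\theta+\eta_1),$$

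where $0\le\eta_0\le N_0/\lambda$ and $|\eta_1|\le2N_1\|\varphi\|\|\theta\|/\lambda$. Therefore $P\ge1$, and

$$\Big|\frac QP-\varphi^T\theta\Big|=\frac{|\eta_1-\eta_0\varphi^T\theta|}{2^t+\eta_0}\le\frac{N_0+2N_1}{\lambda}\|\varphi\|\|\theta\|=\delta\|\varphi\|\|\theta\|.\qquad\square$$

**Remark 1.** Types with two or more ties need no coordinates of their own. Each tie doubles the number of dominant terms in both the numerator and the denominator, and this factor cancels.

For the lower bounds, we restrict a compression to indicator vectors of sets $A,B\subset\{1,\dots,m\}$. This gives matrices $P(A,B)$ and $Q(A,B)$ of rank at most $d$ such that

$$P>0,\qquad\big|Q-|A\cap B|\,P\big|\le\varepsilon P\tag{7}$$

for any $\varepsilon\ge\delta\sqrt{rs}$.

**Theorem 2.** *For every $m\ge r+s$ and $\delta\in(0,1)$,*

$$d(m,\delta)\ge\frac14\min\Big\{\frac m{rs},\ N_0^{1/2},\ (rs\delta^2)^{-1/4}\Big\}.\tag{8}$$

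**Proof.** Let $\varepsilon=\delta\sqrt{rs}$, and suppose that a compression has dimension $d$ below the bound. Then

$$4rsd<m,\qquad16d^2<N_0,\qquad16\varepsilon d^2<1.\tag{9}$$

By the theorem of Sinkhorn (1967), the rows and columns of a positive matrix can be multiplied by positive numbers so that every row and every column has mean one. Apply this scaling to $P$, and the same scaling to $Q$. The ranks and (7) are preserved.

Let $A$ and $B$ be independent and uniformly distributed. The squared spectral norm of $P$ is at most the product of its largest row sum and its largest column sum, which is the number of its entries. Since $P$ has rank at most $d$, it follows that

$$\mathbb E[P(A,B)^2]\le d.\tag{10}$$

Choose $p=\operatorname{rank}Q\le d$ columns $B_1,\dots,B_p$ of $Q$ that span the largest volume. By Cramer's rule, every column of $Q$ is a combination of these with coefficients in $[-1,1]$. Call $A$ *good* if it misses all the $B_l$ and $\sum_lP(A,B_l)\le4d$. The first requirement fails with probability at most $rsd/m<1/4$. The second fails with probability at most $1/4$, by the Markov inequality. Thus at least half of the sets $A$ are good.

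If $A$ is good and $B$ meets $A$, then (7) gives

$$\tfrac12P(A,B)\le Q(A,B)\le\sum_l|Q(A,B_l)|\le4\varepsilon d,$$

and so, by (9),

$$P(A,B)<\frac1{2d}.\tag{11}$$

Call $(A,B)$ *heavy* if $A$ is good and $P(A,B)\ge\frac12$. Heavy pairs are disjoint by (11). Every row has mean one, so $\mathbb E[P\,\mathbf 1_{\rm heavy}]\ge\frac14$. By (10) and the Cauchy–Schwarz inequality, heavy pairs have probability at least $1/(16d)$.

Averaging over the union $A\cup B$, we find a set $U$ of size $r+s$ for which at least $N_0/(16d)>d$ of the pairs $(A,U\setminus A)$ are heavy. Take $d+1$ of them. The corresponding submatrix of $P$ has diagonal entries at least $\frac12$. Its other entries satisfy (11), because $A$ meets $U\setminus A'$ when $A\ne A'$. It is strictly diagonally dominant, hence nonsingular, which contradicts $\operatorname{rank}P\le d$. $\square$

**Remark 2.** Let $\Lambda=\min\{m,\delta^{-2},N_0\}$. By (4) and Theorems 1 and 2,

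$$\frac{\Lambda^{1/4}}{4rs}\le d(m,\delta)\le C(r+s)\Lambda\log m$$

with an absolute constant $C$. Thus, up to a fixed power and factors polynomial in $r$, $s$ and $\log m$, one of three schemes is always optimal: no compression, RIP compression, or Algorithm 1. Moreover, if $m\le rsN_0^{1/2}$ and $\delta\le(rs)^{3/2}/m^2$, then (8) reads $d(m,\delta)\ge m/(4rs)$.

We now show that Algorithm 1 is exactly optimal for large $m$.

**Theorem 3.** *If $0<\delta<1/(2\sqrt{rs})$, then there exists $m_0=m_0(r,s,\delta)$ such that*

$$d(m,\delta)=N_0+N_1=\binom{r+s}{s}\Big(1+\frac{rs}{r+s}\Big)\qquad\text{for all }m\ge m_0.$$

**Proof.** The integer $d(m,\delta)$ is nondecreasing in $m$ and bounded by Theorem 1. Let $d$ be its eventual value. We must show that $d\ge N_0+N_1$.

Fix a rational $\varepsilon$ with $\delta\sqrt{rs}\le\varepsilon<\frac12$. Lemma A.1 gives a homogeneous system of vectors $\chi(A),\psi(A),\zeta(B)\in K^d$ satisfying (7). Put

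$$F=P-2Q,\qquad G=3P-2Q.$$

By (7), $F>0$ at pairs with no tie. At pairs with one tie, $F<0<G$ and $F\asymp G$. At pairs with two ties, $G<0$.

By Lemma A.2, on a subinterval we have a normal form $F=\sum_{l=1}^qT_l$ with $q\le d$. For $\tau\in\mathcal T_0$, let $l(\tau)$ be the index of the leading term given by Lemma A.3, and put $I(\tau)=\{l(\tau)\}$. For $\xi\in\mathcal T_1$, let $I(\xi)$ be the nonempty set given by Lemma A.4(ii). For a wall $\mathcal W$, put $I(\mathcal W)=\bigcup_{\xi\in\mathcal W}I(\xi)$.

*Step 1: the sets $I(\tau)$, $\tau\in\mathcal T_0$, and $I(\mathcal W)$ are pairwise disjoint.*

Let $x,x'\in\mathcal T_0\cup\mathcal T_1$ be distinct and not in a common wall. If $x$ has a half-integer entry, move it by $\frac12$ toward the corresponding entry of $x'$. Do the same for $x'$, and join the resulting types by a monotone path. Including midpoints, we obtain a path of half steps from $x$ to $x'$ along which every entry is monotone.

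Choose $\sigma\in\{\pm1\}^s$ agreeing with the directions of these changes. By Lemma A.4(ii), any indices chosen from the successive sets $I(\cdot)$ along the path increase strictly in the order $\prec_\sigma$. For decreasing steps, the lemma is applied to $-\sigma$. Hence $I(x)\cap I(x')=\emptyset$.

Consequently $d\ge N_0+\sum_{\mathcal W}|I(\mathcal W)|$, and it remains to prove that

$$|I(\mathcal W)|\ge|\mathcal W|\quad\text{for every wall }\mathcal W.\tag{12}$$

This is clear if $|\mathcal W|=1$. Fix a wall $(i,j)$ with at least two elements, so that $r,s\ge2$.

*Step 2: restriction to the wall.*

Let $S=\sum_{l\in I(\mathcal W)}T_l$ and $\xi\in\mathcal W$. By Step 1, $I(\mathcal W)$ contains neither $l(\xi^-)$ nor $l(\xi^+)$. So at type $\xi$, the terms with indices in $I(\mathcal W)\setminus I(\xi)$ are $\ll T_{l(\xi^-)}+T_{l(\xi^+)}$. Lemma A.4(ii) and $F\asymp G$ now give

$$S\asymp G+T_{l(\xi^-)}+T_{l(\xi^+)}\quad\text{at type }\xi,\tag{13}$$

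where all three summands are positive.

After an affine change of the indices, our interval contains $(-1,1)$. To a set $B'=\{b_1<\dots<b_{s-1}\}\subset(0,1)$, associate

$$\widetilde B=\{b_1-1,\dots,b_{j-1}-1,\ 0,\ b_j,\dots,b_{s-1}\}.$$

Associate $\widetilde A$ to an $(r-1)$-set $A'$ in the same way, with $i$ in place of $j$. Composing all our functions with these maps gives a homogeneous system on $(0,1)$, for the set sizes $r-1$ and $s-1$.

For $\xi\in\mathcal W$, put

$$\xi^\circ=(\xi_1,\dots,\xi_{j-1},\ \xi_{j+1}-1,\dots,\xi_s-1).$$

If $(A',B')$ has the tie-free type $\xi^\circ$, then $(\widetilde A,\widetilde B)$ has type $\xi$. The types $\xi^\circ$ are exactly the tie-free types whose first $j-1$ entries are at most $i-1$ and whose other entries are at least $i-1$. Hence a monotone path between two of them stays among them. The midpoint of two neighboring ones corresponds to a pair $(\widetilde A,\widetilde B)$ with two ties.

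Applying Lemma A.2 twice to the restricted system, we obtain normal forms for $G$ and $S$ in one homogeneous system. The normal form of $S$ has at most $|I(\mathcal W)|$ terms. Let $G_\xi$ and $S_\xi$ be the respective leading terms at type $\xi^\circ$.

*Step 3: neighboring types on the wall have different leading terms of $S$.*

Let $\xi$ and $\eta=\xi+\mathbf e_h$ lie in $\mathcal W$, so that $h\ne j$. The function $G$ is positive at $\xi^\circ$ and $\eta^\circ$ and negative at their midpoint. By Lemma A.4(ii), its leading terms at these two types differ. Thus

$$G_\xi\ll G\quad\text{at type }\eta^\circ.\tag{14}$$

We also claim that, for either choice of sign,

$$T_{l(\xi^\pm)}\ll T_{l(\eta^\pm)}\quad\text{at type }\eta.\tag{15}$$

Choose $\sigma$ with $\sigma_h=1$ and $\sigma_j=\mp1$. The types $\xi^\pm$ and $\eta^\pm$ are neighbors in direction $h$, so $l(\xi^\pm)\prec_\sigma l(\eta^\pm)$ by Lemma A.4(ii). Let $(A,B)$ have type $\eta$, and take $B^*<_\sigma B$ close to $B$. Then $(A,B^*)$ has type $\eta^\pm$, so $T_{l(\xi^\pm)}\ll T_{l(\eta^\pm)}$ at $(A,B^*)$. The positive ratio $T_{l(\eta^\pm)}/T_{l(\xi^\pm)}$ increases from $B^*$ to $B$, which proves (15).

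By (13)–(15), each of the three products $G_\xi$, $T_{l(\xi^-)}$, $T_{l(\xi^+)}$ is $\ll S$ at type $\eta^\circ$. At type $\xi^\circ$, (13) shows that $S_\xi$ is $\asymp$ the largest of these products. By Lemma A.3, that comparison persists at every pair of the restricted system. Hence $S_\xi\ll S$ at type $\eta^\circ$, and $S_\xi$ and $S_\eta$ are different terms.

Finally, apply Lemma A.4(i) to $S$ along monotone paths, as in Step 1. It shows that all the terms $S_\xi$, $\xi\in\mathcal W$, are different. This proves (12), and therefore $d\ge N_0+N_1$. $\square$

**Remark 3.** Both lower bounds use only vectors with entries $0$ and $1$. In the range of Theorem 3, arbitrary real entries therefore cost no additional dimension. The proof uses compactness and gives no explicit value of $m_0$.

To analyze Algorithm 2, we use the following assumptions. The third is needed only for reconstructing $\theta$.

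**Assumption 1.** The network graph is connected.

**Assumption 2.** The parameter is constant, with $\|\theta\|\le1$. For all $i$ and $k$, $\|\varphi_k^i\|\le1$ and $|v_k^i|\le\bar v$.

**Assumption 3.** The sensors know a finite set $\mathcal D\subset\Sigma_r$, each element of which occurs infinitely often as a regressor somewhere in the network. For some $\alpha>0$, $\max_{\varphi\in\mathcal D}|\varphi^Tx|\ge\alpha\|x\|$ for all $x\in\Sigma_{2s}$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\kappa>\bar v+\delta$ and $\mu(1+2\nu)\le1$. Then the vectors $\hat\zeta_k^i$ converge to a common limit, and*

$$|y_k^i-\hat y_k^i(\varphi_k^i)|<\kappa\quad\text{for all }i\text{ and all sufficiently large }k.\tag{16}$$

*If Assumption 3 also holds and $\hat\theta_k^i$ minimizes $\max_{\varphi\in\mathcal D}|\hat y_k^i(\varphi)-\varphi^Tx|$ over $x\in\Sigma_s$, then*

$$\limsup_{k\to\infty}\|\hat\theta_k^i-\theta\|\le2(\kappa+\bar v)/\alpha.$$

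**Proof.** By (3) and $P\ge1$, we have $(g_k^{i,\pm})^T\zeta(\theta)\ge\kappa-\bar v-\delta>0$. The vectors $g_k^{i,\pm}$ are bounded. Hence there is an open ball, centered at a multiple of $\zeta(\theta)$, whose points $z$ satisfy $(g_k^{i,\pm})^Tz\ge1$ for all $i$ and $k$.

Fix such a $z$, let $\mathscr L=\mathcal L\otimes I$, and define

$$\widetilde Z_k=\operatorname{col}_i\{\hat\zeta_k^i-z\},\qquad U_k=\operatorname{col}_i\Big\{\frac{g_k^ie_k^i}{1+\|g_k^i\|^2}\Big\},$$

$$E_k=\sum_i\frac{(e_k^i)^2}{1+\|g_k^i\|^2},\qquad D_k=\widetilde Z_k^T\mathscr L\widetilde Z_k.$$

Then $U_k^T\widetilde Z_k\le-E_k$, $\|U_k\|^2\le E_k$ and $\|\mathscr L\widetilde Z_k\|^2\le2D_k$. By (6), $\widetilde Z_{k+1}=\widetilde Z_k+\mu(U_k-\nu\mathscr L\widetilde Z_k)$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\|\widetilde Z_{k+1}\|^2&\le\|\widetilde Z_k\|^2-\mu\big(2-\mu(1+2\nu)\big)(E_k+\nu D_k)\\&\le\|\widetilde Z_k\|^2-\mu(E_k+\nu D_k).\end{aligned}$$

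Thus $e_k^i\to0$ and $D_k\to0$. By connectivity, the differences between the sensors' estimates tend to zero. Moreover, $\|\widetilde Z_k\|^2$ converges for every $z$ in the ball. Subtracting these sequences for different $z$ shows that $\sum_i\hat\zeta_k^i$ converges. So all the estimates have a common limit $\hat\zeta_\infty$.

Once $e_k^i<1$, both numbers $(g_k^{i,\pm})^T\hat\zeta_k^i$ are positive. Adding them shows that $(\chi_k^i)^T\hat\zeta_k^i>0$, and dividing by this quantity gives (16).

Under Assumption 3, take limits along the occurrences of a fixed $\varphi\in\mathcal D$. This gives $\kappa\chi(\varphi)^T\hat\zeta_\infty\ge1$. Hence $\hat y_k^i(\varphi)$ has a limit common to all sensors, which lies within $\kappa+\bar v$ of $\varphi^T\theta$ by (16). The last assertion follows from

$$\alpha\|\hat\theta_k^i-\theta\|\le2\max_{\varphi\in\mathcal D}|\hat y_k^i(\varphi)-\varphi^T\theta|.\qquad\square$$

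**Remark 4.** Without noise, the choice $\kappa=2\delta$ makes both errors as small as desired at a fixed dimension. The price is numerical: the weights in Algorithm 1 range between $\lambda^{-rsm}$ and $\lambda^{rsm}$. Theorem 4 gives no convergence rate and no saving in transmitted bits.

## 4. Examples

**Example 1.** Let $r=s=1$, $\varphi=x\mathbf e_a$ and $\theta=z\mathbf e_b$. Up to the order of the coordinates, Algorithm 1 gives

$$\chi=(\lambda^a,\lambda^{-a},0),\quad\psi=(0,0,2x),\quad\zeta=(\lambda^{-b},\lambda^b,z),\qquad\frac QP=\frac{2xz}{\lambda^{a-b}+\lambda^{b-a}}.$$

The ratio equals $xz$ when $a=b$. Otherwise its absolute value is at most $2|xz|/\lambda$.

**Example 2.** In the setting $r=3s$ of Xie and Guo (2020), the dimensions are as follows.

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $N_0+N_1$ | 7 | 70 | 715 | 7280 |

For $s=2$, $m=10^6$ and $\delta=10^{-3}$, fractional compression thus needs at most 70 coordinates. Any compression by a single inner product needs more than $4.9\times10^5$. To see this, form its matrix $X$ on the coordinate vectors, scale the rows to have unit diagonal, and use $\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_F^2$.

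For larger sparsities the situation changes. If $s=20$ and $r=60$, then $N_0>10^{18}$. By Theorem 2, for every $m\le10^{12}$, arbitrarily accurate fractional compression needs at least $m/4800$ coordinates.

## 5. Concluding remarks

Allowing a positive denominator makes the compression error of a sparse regression model arbitrarily small in a dimension that depends only on the two sparsities. We have found this dimension exactly for $\delta<1/(2\sqrt{rs})$ and large $m$, and bounded it for all $m$ and $\delta$. Several questions remain. The exponents in (8) may be improvable, and the size of $m_0$ is unknown. For applications, the main problem is to determine how the dimension trades against the numerical range, and whether a fractional filter can track a time-varying parameter.

## Appendix. Homogeneous systems

**Lemma A.1.** *Suppose that $d(m,\delta)\le d$ for all $m$, and let $\varepsilon\ge\delta\sqrt{rs}$ be rational. Then there are an ordered field $K$ and vectors $\chi(A),\psi(A),\zeta(B)\in K^d$, indexed by $A,B\subset\mathbb Q$, whose coordinates form a homogeneous system and for which $P=\chi^T\zeta$ and $Q=\psi^T\zeta$ satisfy (7).*

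**Proof.** Introduce a constant symbol for each coordinate. The ordered field axioms, the inequalities (7), and the equalities of signs in Definition 3 are first-order sentences. By the compactness theorem, it suffices to satisfy any finite collection of them.

Such a collection involves a finite set $X\subset\mathbb Q$ and finitely many polynomial expressions. Take a real $\delta$-compression of dimension $d$ for a large $m$, restricted to indicator vectors. An expression involving $p$ distinct indices colors the $p$-subsets of $\{1,\dots,m\}$ by its sign. By Ramsey's theorem, for large $m$ some subset of size $|X|$ is monochromatic for all these colorings. Mapping $X$ increasingly onto that subset satisfies the collection. $\square$

**Lemma A.2.** *Let a homogeneous system on $J$ contain the coordinates of $g(A)\in K^p$ and of a nonzero vector $z(B)\in K^p$. Then, on some open subinterval $J'$, the function $g(A)^Tz(B)$ has a normal form with at most $p$ terms. Its functions can be adjoined to the given system without losing homogeneity.*

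**Proof.** Call $B_1<\dots<B_q$ a *chain*. Let $q\le p$ be the largest length of a chain whose vectors $z(B_l)$ are independent. By homogeneity, every chain of length $q$ has independent vectors. By maximality, they span $z(B)$ for every $B$ to their right. Any finite family of sets has such a chain to its left, so the span $W$ of all the $z(B)$ has dimension $q$.

Choose $q$ coordinates on which $W$ projects injectively. Let $\Delta(B_1,\dots,B_q)$ be the determinant of $z(B_1),\dots,z(B_q)$ in these coordinates, with its sign chosen to be positive on chains. Fix a subinterval $J'$ and sets in $J$ with

$$L_1<\dots<L_{q-1}<J'<R_1<\dots<R_q,$$

and define

$$f_l(B)=\Delta(L_1,\dots,L_{l-1},B,R_{l+1},\dots,R_q).$$

These functions are positive for $B\subset J'$ and linear in $z(B)$. Since $f_l(R_l)>0$ and $f_l(R_t)=0$ for $t>l$, they form a basis of the dual of $W$. Hence $g(A)^Tz(B)=\sum_lc_l(A)f_l(B)$. The $c_l(A)$ are rational expressions in $g(A)$ and the vectors of the fixed sets. An increasing map within $J'$ extends by the identity on the fixed sets, so the enlarged system is homogeneous on $J'$.

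To prove (5), write

$$[X,Y]=\Delta(L_1,\dots,L_{l-1},X,Y,R_{l+2},\dots,R_q).$$

For $B<B'$ in $J'$, let $(X_1,X_2,X_3,X_4)=(L_l,B,B',R_{l+1})$. Choose $X_0$ just to the left of $X_1$ and $X_5$ just to the right of $X_4$. Then $[X_a,X_b]>0$ for $a<b$. Put $h_a=[X_0,X_a]/[X_a,X_5]$. The three-term Plücker identity gives

$$h_b-h_a=\frac{[X_0,X_5]\,[X_a,X_b]}{[X_a,X_5]\,[X_b,X_5]}>0,\qquad1\le a<b\le4.$$

With $\gamma_a=h_{a+1}-h_a$, we obtain

$$\frac{(f_{l+1}/f_l)(B')}{(f_{l+1}/f_l)(B)}=\frac{[X_1,X_3][X_2,X_4]}{[X_1,X_2][X_3,X_4]}=\Big(1+\frac{\gamma_2}{\gamma_1}\Big)\Big(1+\frac{\gamma_2}{\gamma_3}\Big).$$

By homogeneity on $J$, $\gamma_1>\gamma_2$ implies $\gamma_2>\gamma_3$. So one factor is at least $2$, and the ratio exceeds $2$. Arbitrarily long chains fit between $B$ and $B'$, so the ratio exceeds $2^N$ for every $N$. $\square$

**Lemma A.3.** *Let $T=c(A)f(B)$ and $T'=c'(A)f'(B)$ be nonzero products from one homogeneous system. If $T\asymp T'$ at one disjoint pair, then $T\asymp T'$ at every pair.*

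*Consequently, if $F=\sum_lT_l$ is a normal form and $F\ne0$ at a type $\tau\in\mathcal T_0$, there is a unique index $l(\tau)$ such that $T_l\ll T_{l(\tau)}$ at that type for all $l\ne l(\tau)$. This leading term has the sign of $F$ there, and $T_{l(\tau)}\asymp F$ there.*

**Proof.** Moving the $j$th element of $B$ slightly preserves the type of a disjoint pair. So the values of $f/f'$ before and after the move are $\asymp$. By homogeneity, this holds for any two sets that differ only in their $j$th element. Any two sets are joined by finitely many such moves: move both to a common set on their right, largest element first. The same argument applies to $c/c'$, which proves the first assertion.

By (5), two distinct terms of a normal form cannot be $\asymp$ at every pair. Hence at a disjoint pair its nonzero terms are totally ordered by $\ll$. By homogeneity, the largest depends only on the type. $\square$

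For $\sigma\in\{\pm1\}^s$, write $B<_\sigma B'$ if $\sigma_j(b_j'-b_j)>0$ for all $j$, and $\max(b_j,b_j')<\min(b_{j+1},b_{j+1}')$ for $j<s$. All such pairs have the same relative order. Given a normal form, write $l\prec_\sigma l'$ if

$$(f_{l'}/f_l)(B)\ll(f_{l'}/f_l)(B')\quad\text{for }B<_\sigma B'.$$

This relation is transitive and irreflexive, and $\prec_{-\sigma}$ is its reverse.

**Lemma A.4.** *Let $F=\sum_lT_l$ be a normal form, let $\xi^\pm$ be neighbors in direction $j$ with midpoint $\xi$, and let $\sigma_j=1$.*

*(i) If $F\ne0$ at $\xi^\pm$ and $l(\xi^-)\ne l(\xi^+)$, then $l(\xi^-)\prec_\sigma l(\xi^+)$.*

*(ii) Suppose that $F>0$ at $\xi^\pm$ and $F<0$ at $\xi$. Put $H=T_{l(\xi^-)}+T_{l(\xi^+)}$. Let $I(\xi)$ be the set of indices $l\notin\{l(\xi^-),l(\xi^+)\}$ for which $T_l\ll H$ fails at type $\xi$. Then $I(\xi)$ is nonempty,*

$$\sum_{l\in I(\xi)}T_l\asymp|F|+H\quad\text{at type }\xi,$$

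*and $l(\xi^-)\prec_\sigma l\prec_\sigma l(\xi^+)$ for every $l\in I(\xi)$.*

**Proof.** Let $(A,B)$ have type $\xi$. Choose $B^-<_\sigma B<_\sigma B^+$ so close together that $B^-<_\sigma B^+$ and $(A,B^\pm)$ has type $\xi^\pm$.

In case (i), the ratio $T_{l(\xi^+)}/T_{l(\xi^-)}$ is $\ll1$ at $(A,B^-)$, and its reciprocal is $\ll1$ at $(A,B^+)$. Since $A$ is fixed, the claim follows.

In case (ii), the terms $T_{l(\xi^\pm)}$ are positive everywhere, because each $c_l$ has constant sign. At $(A,B)$,

$$-\sum_{l\in I(\xi)}T_l=|F|+\sum_{l\in\{l(\xi^-),\,l(\xi^+)\}}T_l+R,\qquad R\ll H.$$

The middle sum is $H$, or $H/2$ if the two indices coincide. So the right side lies between $|F|+H/4$ and $|F|+2H$. This proves the first two assertions.

For $l\in I(\xi)$, the ratio $T_l/T_{l(\xi^-)}$ is $\ll1$ at $(A,B^-)$ but not at $(A,B)$. Hence $l(\xi^-)\prec_\sigma l$. Likewise, $T_l/T_{l(\xi^+)}$ is $\ll1$ at $(A,B^+)$ but not at $(A,B)$. Hence $l\prec_\sigma l(\xi^+)$. $\square$
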